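\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[comma,round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Definition}{Definition}[section]

\def\cinP{\stackrel{P}{\to}}
\def\Finv{F^{\leftarrow}}
\def\bq{\boldsymbol q}
\def\bX{\boldsymbol X}
\def\G{\mathcal G}
\def\E{\mathbb E}
\def\tg{\tilde g}
\def\bL{\bar\Lambda}

\begin{document}

\title[QQ Plots and Least Squares Lines]{QQ Plots, Least Squares Lines\\ and Domains of Attraction of Stable Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A QQ plot is usually summarized by the least squares line through its points. When the sample comes from the target distribution $F$, the plot is known to converge to the diagonal as a random closed set, under a mild regularity condition and however heavy the tails are. We determine exactly when the line follows the plot. For an arbitrary nondegenerate $F$, the least squares slope converges in probability if and only if $F$ is in the domain of attraction of the normal law, and it converges in distribution if and only if $F$ is in the domain of attraction of a stable law. All the limit laws are identified. The correlation coefficient of the plot tends to one in the normal domain and in just one other case, that of a single dominant slowly varying tail. For the thresholded logarithmic plot, consistency of the slope is equivalent to regular variation.
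\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Suppose a random sample is plotted against the quantiles of the distribution that produced it, and a straight line is fitted to the plot. Should we expect to recover the diagonal? Let $X_1,X_2,\dots$ be iid with distribution $F$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of the first $n$. Put $\Finv(p)=\inf\{x:F(x)\ge p\}$ and $q_i=\Finv(i/(n+1))$. The QQ plot is
$$\mathcal S_n=\{(q_i,X_{i:n}),\ 1\le i\le n\}.$$
In practice it is reduced to two numbers, the slope of the least squares (LS) line and the correlation coefficient:
\begin{equation}\label{eqn:defb}
b_n=\frac{\sum_i(q_i-\bar q)X_{i:n}}{\sum_i(q_i-\bar q)^2},\qquad
R_n=\frac{\sum_i(q_i-\bar q)X_{i:n}}{\bigl(\sum_i(q_i-\bar q)^2\sum_i(X_i-\bar X)^2\bigr)^{1/2}}.
\end{equation}
Here $\bar q$ and $\bar X$ are the averages. The slope is the graphical estimate of scale. The correlation, with various plotting positions, is the goodness-of-fit statistic of \citet{SF} and \citet{Fil}. Both are supposed to be close to $1$.

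\citet{DR} treat $\mathcal S_n$ as a random closed set. They show that if $F$ is continuous and strictly increasing on its support, then $\mathcal S_n$ converges to the diagonal over that support in the Fell topology. They also point out that the LS slope is not a continuous function of the set, and give a sufficient condition for continuity when the limit is a bounded segment. For unbounded support this leaves the behavior of $b_n$ open. The Fell topology ignores points which drift to infinity, and these are the points to which least squares gives the most weight.

Our aim is to settle the matter for every nondegenerate $F$. Write $F\in D(\alpha)$, $0<\alpha\le2$, if suitably centered and scaled partial sums of the $X_i$ converge in distribution to a nondegenerate stable law of index $\alpha$. We prove that
\begin{align*}
b_n\text{ converges in probability}\quad&\Longleftrightarrow\quad F\in D(2),\\
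b_n\text{ converges in distribution}\quad&\Longleftrightarrow\quad F\in D(\alpha)\text{ for some }\alpha\in(0,2].
\end{align*}
No moment, smoothness, symmetry or tail balance condition is assumed. So the fitted line settles down exactly when the data obey the general central limit theorem.

The results closest to these in form concern Student's statistic. \citet{GGM} characterized its asymptotic normality, and \citet{CG} determined when it has a limit law, proving a conjecture of \citet{LMRS}. For the QQ correlation there is a detailed theory under finite variance and smoothness conditions; see \citet{BCM} and \citet{BGU}. Weak limits of thresholded plots are in \citet{DG}. Converse theorems for the Hill estimator and the mean excess plot are due to \citet{Mason} and \citet{GR}.

The sufficiency of our two conditions follows the quantile method of \citet{CHM} and the Poisson representation of \citet{LWZ}. Their necessity is the main contribution. Although $b_n$ is an L-statistic, criteria such as those of \citet{MS} require regular weights given in advance, whereas here the weights are as irregular as $F$. Moreover an irregularity in one tail might be offset by the other tail.

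Section \ref{sec:prelim} collects facts about quantiles and order statistics. Section \ref{sec:direct} finds the limit of the slope in each domain of attraction, and Section \ref{sec:converse} proves the converse. Section \ref{sec:corr} decides when $R_n\cinP1$. In Section \ref{sec:tail} we turn to the thresholded plot used for tail index estimation and show that the known consistency theorem for its slope also has a converse.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tail quantile functions}
Throughout, $F$ is nondegenerate and $n$ is large enough that the $q_i$ are not all equal. If the observations are all equal we set $R_n=0$. The letters $c,C$ denote positive constants which may change from line to line.

Shifting $F$ does not change \eqref{eqn:defb}, so we assume $\Finv(1/2)=0$. Define
$$Q_+(t)=\Finv(1-t),\qquad Q_-(t)=-\Finv(t),\qquad 0<t\le1/2,$$
and $Q_\pm(t)=0$ for $t>1/2$. These functions are nonnegative and nonincreasing. Put $Q=(Q_+,Q_-)$, $t_n=1/(n+1)$ and
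$$H=Q_+^2+Q_-^2,\qquad L(t)=\int_t^\infty H(u)\,du,\qquad N(t)=\sum_{i\ge1}H(it),\qquad \rho_n=\frac{H(t_n)}{N(t_n)}.$$
By monotonicity,
\begin{equation}\label{eqn:NL}
L(t)\le tN(t)\le L(t)+tH(t).
\end{equation}

Let $\bq=(q_1,\dots,q_n)$ and $\bX=(X_{1:n},\dots,X_{n:n})$, and let $\|\cdot\|$ be the Euclidean norm. Zero is a median of the $q_i$, and a mean lies within one standard deviation of a median. Hence
\begin{equation}\label{eqn:center1}
\|\bq\|^2=N(t_n),\qquad N(t_n)/2\le\|\bq-\bar q\|^2\le N(t_n).
\end{equation}
With infinite variance the centering is negligible:
\begin{equation}\label{eqn:center2}
\E X_1^2=\infty\quad\Longrightarrow\quad n\bar q^2=o(\|\bq\|^2)\quad\text{and}\quad n\bar X^2=o(\|\bX\|^2)\ \text{ a.s.}
\end{equation}
Indeed $|\bar X|\le M+n^{-1}\|\bX\|\,(\#\{i:|X_i|>M\})^{1/2}$ for every $M$, while $\|\bX\|^2/n\to\infty$; the same argument applies to $\bq$. We also use Chebyshev's sum inequality,
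\begin{equation}\label{eqn:cheb}
\sum_i(q_i-\bar q)z_i\ge0\qquad\text{whenever }z_1\le\dots\le z_n.
\end{equation}
In particular $b_n\ge0$.

\subsection{Domains of attraction}
The classical criteria take the following form in terms of quantiles. See \citet{CCHM}, \citet{CHM} and, for regular variation, \citet{BGT}.

\begin{Lemma}\label{lem:DA}
(i) $F\in D(2)$ if and only if $L$ is slowly varying at $0$, or equivalently $tH(t)=o(L(t))$ as $t\to0$.

(ii) For $0<\alpha<2$, $F\in D(\alpha)$ if and only if $P[|X_1|>x]\in RV_{-\alpha}$ and $P[X_1>x]/P[|X_1|>x]$ has a limit $p$. Equivalently, for all $u>0$,
\begin{equation}\label{eqn:DAq}
Q_\pm(tu)/\sqrt{H(t)}\to w_\pm u^{-1/\alpha},\qquad t\to0,
\end{equation}
where $w_+^2=1-w_-^2=\theta:=p^{2/\alpha}/(p^{2/\alpha}+(1-p)^{2/\alpha})$.
\end{Lemma}

By \eqref{eqn:NL} and monotonicity, the condition in (i) is the same as $\rho_n\to0$.

\subsection{Uniform order statistics}
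Write $X_{i:n}=\Finv(U_{i:n})$ with uniform order statistics $U_{i:n}$, and put $\Gamma^-_{i,n}=U_{i:n}/t_n$ and $\Gamma^+_{i,n}=(1-U_{n+1-i:n})/t_n$. Then
\begin{equation}\label{eqn:rep}
X_{i:n}=Q_+(t_n\Gamma^+_{n+1-i,n})-Q_-(t_n\Gamma^-_{i,n}),\qquad
\|\bX\|^2=\sum_\pm\sum_{i\le n}Q_\pm^2(t_n\Gamma^\pm_{i,n}).
\end{equation}
Let $(\Gamma_i^+)$ and $(\Gamma_i^-)$ be the points of two independent unit rate Poisson processes on $(0,\infty)$. We use three facts.
\begin{enumerate}
\item[(U1)] For fixed $K$, $(\Gamma^\pm_{i,n})_{i\le K}$ converges jointly to $(\Gamma_i^\pm)_{i\le K}$ in total variation.
\item[(U2)] For $\epsilon>0$, $\lim_{K\to\infty}\limsup_nP[\max_{K<i\le n}|\Gamma^\pm_{i,n}/i-1|>\epsilon]=0$.
\item[(U3)] For $\epsilon>0$ and $K\ge1$, the event
$$E_n(\epsilon,K)=[\,\Gamma^\pm_{i,n}\ge(1-\epsilon)(i\vee K)\text{ for all $i\le n$ and both signs}\,]$$
satisfies $\liminf_nP(E_n(\epsilon,K))>0$.
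\end{enumerate}
The first follows from Scheff\'e's lemma. The second follows from the strong law and the representation $(U_{i:n})\stackrel d=(\Gamma^-_i/\Gamma^-_{n+1})$. The third follows from the other two, because $\inf_i(\Gamma^\pm_i-\Gamma^\pm_1-(1-\epsilon)i)$ is finite and independent of $\Gamma^\pm_1$.

\subsection{Convergence of the middle of the plot}
Whatever $F$ is, only a few points at each end of the plot contribute randomness on the scale of $\|\bq\|$.

\begin{Lemma}\label{lem:middle}
For every $\eta>0$,
$$\lim_{K\to\infty}\limsup_{n\to\infty}P\Bigl[\sum_{K<i\le n-K}(X_{i:n}-q_i)^2>\eta N(t_n)\Bigr]=0.$$
\end{Lemma}

\begin{proof}
Let $\epsilon\le1/2$, $K\ge2$ and $t=t_n$. Suppose $|\Gamma^\pm_{i,n}/i-1|\le\epsilon$ for all $i>K$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, \eqref{eqn:rep} bounds the sum by twice
\begin{align*}
\sum_{i>K}\bigl[H((1-\epsilon)it)-H((1+\epsilon)it)\bigr]
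&\le\frac{L((1-\epsilon)Kt)}{(1-\epsilon)t}-\frac{L((1+\epsilon)(K+1)t)}{(1+\epsilon)t}\\
&\le\frac{2\epsilon}{1-\epsilon^2}\,N(t)+(2\epsilon K+2)H(Kt/2).
\end{align*}
As $H(Kt/2)\le N(t)/\lfloor K/2\rfloor$, this is at most $C(\epsilon+1/K)N(t)$. Now apply (U2).
\end{proof}

\section{QQ plots from a known distribution: Limits of the least squares slope}\label{sec:direct}

We begin with the normal domain, where the extreme points are negligible. We then consider the other stable domains, where they determine the slope.

\subsection{The normal case}

\begin{Proposition}\label{propn:normal}
If $F\in D(2)$, then $b_n\cinP1$ and $R_n\cinP1$.
\end{Proposition}

\begin{proof}
By Lemma \ref{lem:DA}(i) and \eqref{eqn:NL}, $H(\lambda t_n)=o(N(t_n))$ for every $\lambda>0$. With (U1), this makes the largest squared coordinates of $\bX$ and $\bq$ of order $o_p(N(t_n))$. Lemma \ref{lem:middle} and \eqref{eqn:center1} then give $\|\bX-\bq\|=o_p(\|\bq-\bar q\|)$, which implies both claims.
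\end{proof}

\subsection{The stable case}
The next lemma is stated along subsequences, since we need it again for the converse. It assumes that for some $\delta,t_*>0$,
\begin{equation}\label{eqn:upper}
H(st)\le Cs^{-1-\delta}H(t),\qquad s\ge1,\quad t\le t_*.
\end{equation}
Because $H$ is monotone and vanishes beyond $1/2$, it is enough to check this when $st\le t_*$.

For a pair $g=(g_+,g_-)$ of nonnegative nonincreasing functions, put $h=g_+^2+g_-^2$ and
\begin{equation}\label{eqn:bg}
N_g(s)=\sum_{i\ge1}h(is),\qquad b(g)=\frac1{N_g(1)}\sum_\pm\sum_{i\ge1}g_\pm(i)\,g_\pm(\Gamma_i^\pm).
\end{equation}

\begin{Lemma}\label{lem:limit}
Assume \eqref{eqn:upper}. Suppose that along a subsequence, for some $c_n>0$, we have $c_nQ_\pm(t_nu)\to g_\pm(u)<\infty$ for almost every $u>0$ and for every integer $u\ge1$, and that $h(1)>0$. Then $b_n\Rightarrow b(g)$ along the subsequence.
\end{Lemma}

\begin{proof}
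By \eqref{eqn:upper} and dominated convergence, $c_n^2N(t_n)\to N_g(1)\in(0,\infty)$. Also the coordinates of $c_n\bq$ with $K<i\le n-K$ have small total norm when $K$ is large. By Lemma \ref{lem:middle}, the same holds in probability for $c_n\bX$. By (U1), the remaining $2K$ coordinates of $c_n\bX$ converge in distribution to the variables $\pm g_\pm(\Gamma_i^\pm)$, $i\le K$. Hence $c_n\|\bX\|$ is tight, and $c_n^2\sum_iq_iX_{i:n}$ converges in distribution to the double series in \eqref{eqn:bg}. This series is finite because $\Gamma_i^\pm\sim i$. Finally \eqref{eqn:upper} forces $\E X_1^2=\int H=\infty$, so \eqref{eqn:center2} removes the centering.
\end{proof}

\begin{Proposition}\label{propn:stable}
Suppose $F\in D(\alpha)$ with $0<\alpha<2$, and let $\theta$ be as in Lemma \ref{lem:DA}. Then
\begin{equation}\label{eqn:limitlaw}
b_n\Rightarrow\theta Y_++(1-\theta)Y_-,\qquad Y_\pm=\frac1{\zeta(2/\alpha)}\sum_{i\ge1}(i\,\Gamma_i^\pm)^{-1/\alpha},
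\end{equation}
where $\zeta$ is the Riemann zeta function.
\end{Proposition}

\begin{proof}
The function $H$ is regularly varying at $0$ with index $-2/\alpha<-1$, so Potter's bounds give \eqref{eqn:upper}. Apply Lemma \ref{lem:limit} to \eqref{eqn:DAq}.
\end{proof}

\begin{Corollary}
If $F$ is Cauchy, then
$$b_n\Rightarrow\frac3{\pi^2}\sum_{i\ge1}\frac1i\Bigl(\frac1{\Gamma_i^+}+\frac1{\Gamma_i^-}\Bigr).$$
If $F$ is Pareto with parameter $\alpha$, then $b_n\cinP1$ for $\alpha\ge2$ and $b_n\Rightarrow Y_+$ for $\alpha<2$.
\end{Corollary}

\section{QQ plots: Convergence of the slope forces a domain of attraction}\label{sec:converse}

We now show that Section \ref{sec:direct} has exhausted the possibilities.

\begin{Theorem}\label{thm:main}
Let $F$ be any nondegenerate distribution on $\mathbb R$.
\begin{enumerate}
\item[(a)] The slope $b_n$ converges in distribution to a finite random variable if and only if $F\in D(\alpha)$ for some $\alpha\in(0,2]$. The limit is $1$ when $\alpha=2$ and is given by \eqref{eqn:limitlaw} when $\alpha<2$.
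\item[(b)] The slope $b_n$ converges in probability to a finite random variable if and only if $F\in D(2)$.
\end{enumerate}
\end{Theorem}

\begin{Example}
Let $1-F(x)=(2+\sin\log x)/(2x)$ for $x\ge1$. This $F$ is continuous and strictly increasing on its support, so $\mathcal S_n$ converges to the diagonal by the result of \citet{DR}. Its tail is not regularly varying, so $b_n$ has no limit law.
\end{Example}

Until the proof of Theorem \ref{thm:main} at the end of this section, we assume
$$b_n\Rightarrow\Lambda\quad\text{for a probability law $\Lambda$ on $[0,\infty)$},\qquad F\notin D(2).$$
Thus $\E X_1^2=\infty$. Write $\bL(x)=\Lambda(x,\infty)$. We must prove \eqref{eqn:DAq}, and we proceed in four steps.
\begin{itemize}
\item Step 1: Show that the rescalings of $Q$ are relatively compact.
\item Step 2: Use the right tail of $\Lambda$ to obtain an equation for their limit points.
\item Step 3: Deduce that one limit point is a pair of power functions. This identifies $\Lambda$.
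\item Step 4: Use the behavior of $\Lambda$ near zero to show that every limit point is such a pair.
\end{itemize}

\subsection{Step 1: Growth of the quantile function}

\begin{Lemma}\label{lem:growth}
Condition \eqref{eqn:upper} holds, and $H(t)\le CH(2t)$ for all small $t$.
\end{Lemma}

\begin{proof}
We first show that $\liminf\rho_n>0$. Since $F\notin D(2)$, there is a subsequence along which $\rho_n\ge c$. We may assume that along it $H(it_n)/N(t_n)\to h_i$ for every $i$. The $h_i$ are nonincreasing and summable, so $ih_i\to0$. Let $\epsilon\le1/2$ and $K\ge2$. Note that $L(2t_n)/t_n\le(1-\rho_n)N(t_n)$. On $E_n(\epsilon,2K)$, \eqref{eqn:rep} therefore gives
$$\|\bX\|^2\le2KH(Kt_n)+\frac{L(2t_n)}{(1-\epsilon)t_n}\le\Bigl(2Kh_K+\frac{1-c}{1-\epsilon}+o(1)\Bigr)N(t_n).$$
For small $\epsilon$ and large $K$ the factor on the right has a limit below $1$. Since $b_n\le\|\bX\|/\|\bq-\bar q\|$, (U3) and \eqref{eqn:center2} yield $\Lambda[0,1)>0$.

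Suppose that $\rho_n\to0$ along some other subsequence. Let $\bX^K$ be $\bX$ with its first $K$ coordinates raised to $X_{K+1:n}$ and its last $K$ lowered to $X_{n-K:n}$. The coordinates of $\bX-\bX^K$ are nondecreasing, so \eqref{eqn:cheb} gives
$$b_n\ge1-\|\bX^K-\bq\|/\|\bq-\bar q\|.$$
If $\Gamma^\pm_{K+1,n}\ge1$, the outer $2K$ coordinates contribute at most $8KH(t_n)=o(N(t_n))$ to $\|\bX^K-\bq\|^2$. Lemma \ref{lem:middle} handles the others, and letting $K\to\infty$ gives $\Lambda[0,1)=0$. This contradiction proves $\liminf\rho_n>0$.

By \eqref{eqn:NL} we now have $L(t_n)\le Ct_nH(t_n)$. For $t_{n+1}\le t\le t_n$ it follows that $L(t)\le L(t_n)+tH(t)\le CtH(t)$. So $t^\delta L(t)$ is nonincreasing on some interval $(0,t_*]$ for some $\delta>0$. If $s\ge2$ and $st\le t_*$, then
$$H(st)\le\frac{2L(st/2)}{st}\le Cs^{-1-\delta}\,\frac{L(t)}t\le Cs^{-1-\delta}H(t).$$
This proves \eqref{eqn:upper}.

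Next we show that $\Lambda\{0\}=0$. For $n\ge2J$, apply \eqref{eqn:cheb} to $z_i=X_{i:n}\wedge X_{n-J:n}$. Since $q_i\ge0$ for $i>n-J$, we get
\begin{equation}\label{eqn:lowerb}
b_n\ge\frac{(Q_+(t_n)-J|\bar q|)(X_{n:n}-X_{n-J:n})}{N(t_n)},\qquad|\bar q|\le\sqrt{N(t_n)/n}.
\end{equation}
The mirror image of this bound holds at the lower end of the plot.

Call a sign dominant at $t$ if $Q_\pm^2(t)\ge H(t)/2$, and fix an integer $K\ge2$. Suppose $+$ is dominant at $t_n$. On the event $[\Gamma^+_{1,n}\le1/K,\ \Gamma^+_{2,n}\ge1]$, whose probability stays away from $0$, \eqref{eqn:lowerb} with $J=1$ gives $b_n\ge c\,(Q_+(t_n/K)/Q_+(t_n)-1)$. The other sign is similar. As $(b_n)$ is tight, for large $n$ the dominant sign satisfies
$$Q_\pm(t_n/K)\le C_KQ_\pm(t_n).$$
Note that $t_n/K$ and $t_n/K^2$ are again of the form $t_m$. If one sign is dominant at both $t_n$ and $t_n/K$, then $H(t_n/K)\le2C_K^2H(t_n)$. Otherwise $H(t_n/K^2)\le(C_{K^2}^2+C_K^2)H(t_n/K)$.

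In either case there are $c_K>0$, a sign, say $+$, and infinitely many $n$ such that $Q_+^2(Kt_n)\ge c_KN(t_n)$. For these $n$ and all large $J$, \eqref{eqn:upper} gives $Q_+(Jt_n/2)\le Q_+(Kt_n)/2$. By \eqref{eqn:lowerb}, eventually $b_n\ge c_K/4$ on $[\Gamma^+_{1,n}\le K,\ \Gamma^+_{J+1,n}\ge J/2]$. Letting $J\to\infty$ gives $\Lambda\{0\}\le e^{-K}$, and $K$ is arbitrary.

Finally, suppose $\liminf_{t\to0}H(2t)/H(t)=0$. Then $H(3t_n)/H(t_n)\to0$ along a subsequence. On $E_n(1/2,6)$, \eqref{eqn:rep} and \eqref{eqn:upper} give $\|\bX\|^2\le CH(3t_n)=o(N(t_n))$. By (U3) this implies $\Lambda\{0\}>0$, a contradiction.
\end{proof}

\begin{Definition}
A \emph{profile} is a pair $g=(g_+,g_-)$ of finite, nonnegative, nonincreasing, right continuous functions on $(0,\infty)$, not both identically zero. Convergence to a profile means convergence at its continuity points. A profile is a \emph{power} if $g_\pm(t)=w_\pm t^{-1/\alpha}$ for some $\alpha>0$ and $w_\pm\ge0$. We let $\G$ be the set of profiles that are limits of $c_jQ(\tau_j\,\cdot)$ for some $c_j>0$ and $\tau_j\to0$.
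\end{Definition}

By Lemma \ref{lem:growth}, with one constant $C$ for all $g\in\G$,
\begin{equation}\label{eqn:twosided}
C^{-1}s^{-C}\le h(st)/h(t)\le Cs^{-1-\delta},\qquad s\ge1,\quad t>0.
\end{equation}
The set $\G$ is invariant under $g\mapsto cg(s\,\cdot)$, and a diagonal argument shows that it is closed among profiles. By Helly's theorem, every sequence in $\G$ with $h(1)=1$ has a limit point in $\G$. So does every sequence $Q(\tau_j\,\cdot)/\sqrt{H(\tau_j)}$ with $\tau_j\to0$.

Call $s>0$ \emph{regular} for $g$ if $g$ is continuous at $s,2s,3s,\dots$. All but countably many $s$ are regular. If $g=\lim c_jQ(\tau_j\,\cdot)$ and $s$ is regular, choose sample sizes $n_j$ with $t_{n_j}\sim s\tau_j$. Lemma \ref{lem:limit} shows that $b(g(s\,\cdot))$ has law $\Lambda$. Letting $s\downarrow1$ and using monotone convergence, we conclude that
\begin{equation}\label{eqn:samelaw}
b(g)\text{ has law }\Lambda\text{ for every }g\in\G.
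\end{equation}

\subsection{Step 2: Large values of the slope}
For $g\in\G$ put
$$S_\pm(x)=\mathrm{Leb}\{t:g_\pm(t)>x\},\qquad A_\pm(s)=\frac{g_\pm(s)}{N_g(s)},\qquad\pi_g(x)=\sum_\pm S_\pm\bigl(x/A_\pm(1)\bigr),$$
with the convention $S_\pm(x/0)=0$. The next lemma says that a large slope is caused by a single point, uniformly over $\G$.

\begin{Lemma}\label{lem:righttail}
For every $\epsilon\in(0,1)$ there is $x_0$ such that for all $x\ge x_0$ and all $g\in\G$,
$$(1-\epsilon)\bL((1+\epsilon)x)\le\pi_g(x)\le(1+\epsilon)\bL(x).$$
\end{Lemma}

\begin{proof}
Neither $b(g)$ nor $\pi_g$ changes when $g$ is multiplied by a constant, so take $N_g(1)=1$. The positive numbers among $g_\pm(1)g_\pm(\Gamma_i^\pm)$ form a Poisson process whose mean measure has tail $\pi_g$. Let $V_1\ge V_2$ be the two largest of all these numbers and let $v_g=1-e^{-\pi_g}$. Then $P[V_1>x]=v_g(x)$ and $P[V_2>x]\le v_g(x)^2$.

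Let $M$ be the last $i$ with $\Gamma_i^+\wedge\Gamma_i^-<i/2$, or $0$ if there is none. Then $P[M=j]\le Ce^{-cj}$. The terms of $b(g)$ with $i>M$ sum to at most $\sum_ih(i/2)\le C$. Hence
$$V_1\le b(g)\le V_1+2MV_2+C,$$
and in particular $v_g\le\bL$.

Call a positive nonincreasing function $v$ doubling if $v(x/2)\le Cv(x)$ for all $x>0$. If $v\ge v_g$ is doubling, H\"older's inequality gives
$$P[MV_2>y]\le\sum_{j\ge1}P[M=j]^{1/4}\,v(y/j)^{3/2}\le Cv(y)^{3/2}.$$
So for $x\ge C/\epsilon$, with $C_\epsilon$ depending on $v$ but not otherwise on $g$,
\begin{equation}\label{eqn:onejump}
\bL((1+\epsilon)x)\le v_g(x)+C_\epsilon\,v(x)^{3/2}.
\end{equation}

Rescale one member $g$ of $\G$ so that each of its nonzero components is positive at $1$. Then $\pi_g(x)$ lies between $T(Cx)$ and $2T(x/C)$, where $T(x)=\mathrm{Leb}\{h>x^2\}$. By \eqref{eqn:twosided}, $T$ is doubling, and hence so is $v_g$. Now \eqref{eqn:onejump} with $v=v_g$ gives $v_g\le\bL\le Cv_g$, so $\bL$ is doubling. We may therefore use $v=\bL$ in \eqref{eqn:onejump} for every $g\in\G$. The lemma follows because $v_g\le\pi_g\le-\log(1-\bL)$.
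\end{proof}

For $g,\tg\in\G$, write $g\prec\tg$ if $g$ is a limit of $c_j\tg(\tau_j\,\cdot)$ with $\tau_j\to0$, or if $\tg$ is a limit of $c_jg(\tau_j\,\cdot)$ with $\tau_j\to\infty$. Thus $g$ describes a part of $F$ much further out in the tails than $\tg$ does. Every member of $\G$ occurs on each side of such a relation.

\begin{Lemma}\label{lem:FE}
Suppose $g\prec\tg$. Let $S_\pm$ belong to $g$ and $\tilde A_\pm$ to $\tg$. There is a function $\ell\not\equiv0$ such that for all $s$ regular for $\tg$,
\begin{equation}\label{eqn:FE}
S_+\bigl(z/\tilde A_+(s)\bigr)+S_-\bigl(z/\tilde A_-(s)\bigr)=s\,\ell(z),\qquad z>0.
\end{equation}
At its continuity points, $\ell(z)=\lim_jK_j\bL(d_jz)$ for some $K_j,d_j\to\infty$.
\end{Lemma}

\begin{proof}
In both cases of the definition there are $g^j\in\G$, $K_j\to\infty$ and $d_j>0$ with $g^j\to g$ and $d_jg^j(K_j\,\cdot)\to\tg$. By \eqref{eqn:twosided}, $d_j\to\infty$. Let $\pi_j$ and $A^j_\pm$ belong to the profile $d_jg^j(K_js\,\cdot)$, and let $S^j_\pm$ belong to $g^j$. Then
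$$sK_j\,\pi_j(d_jz)=\sum_\pm S^j_\pm\bigl(z/A^j_\pm(1)\bigr).$$
Since $s$ is regular, $A^j_\pm(1)\to\tilde A_\pm(s)$ by dominated convergence. So the last display converges to the left side of \eqref{eqn:FE} at its continuity points. By Lemma \ref{lem:righttail}, $sK_j\bL(d_jz)$ has the same limit. Right continuity in $z$ gives \eqref{eqn:FE}.

For at least one sign, neither $g_\pm$ nor $\tg_\pm$ vanishes identically. Taking $s$ small shows that $\ell\not\equiv0$.
\end{proof}

\subsection{Step 3: Identification of the limit law}
Call $g\in\G$ \emph{balanced} if $g_+^2/h$ is constant.

\begin{Lemma}\label{lem:criterion}
Suppose $g\prec\tg$ and $\ell(z)=cz^{-\alpha}$ with $\alpha>0$. If $g$ is balanced, or if $\tg$ is not balanced, then $g$ is a power.
\end{Lemma}

\begin{proof}
We use the following observation. If $S(\infty)=0$, $r>1$, and either $S(z)+S(rz)$ or $S(z)-S(rz)$ is a multiple of $z^{-\alpha}$, then iteration shows that $S$ is itself a multiple of $z^{-\alpha}$.

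If $g$ is balanced, say $g_-=\lambda g_+$, then $S_-(x)=S_+(x/\lambda)$. The left side of \eqref{eqn:FE} is then one dilate of $S_+$ or a sum of two, and the claim follows.

If $\tg$ is not balanced, use \eqref{eqn:FE} at two regular points where the ratio $\tilde A_+/\tilde A_-\in[0,\infty]$ differs. If one of the ratios is $0$ or $\infty$, that equation determines one of $S_\pm$ and the second equation determines the other. Otherwise rescale $z$ so that the two terms in $S_-$ agree, and subtract. The observation shows that $S_+$ is a multiple of $z^{-\alpha}$, and then so is $S_-$.
\end{proof}

\begin{Lemma}\label{lem:onepower}
The set $\G$ contains a power.
\end{Lemma}

\begin{proof}
Take any $\tg\in\G$ and let $g\in\G$ be a limit of $c_j\tg(\tau_j\,\cdot)$ with $\tau_j\to0$. If $\tg$ is balanced, so is $g$. Hence Lemma \ref{lem:criterion} finishes the proof whenever $\ell$ is a power function.

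Put $u_\pm(x)=S_\pm(e^x)$, $l(x)=\ell(e^x)$ and $a_\pm=-\log\tilde A_\pm$. If $g_-\equiv0$, redefine $a_-=a_+$, and likewise with the signs exchanged. On some interval $(0,s_0)$ the functions $a_\pm$ are finite. They are differences of monotone functions, so they are differentiable almost everywhere. For regular $s<s_0$, \eqref{eqn:FE} reads
$$u_+(\cdot+a_+(s))+u_-(\cdot+a_-(s))=s\,l.$$
Regard both sides as distributions in $x$ and differentiate in $x$ and in $s$. With $D_\pm=u_\pm'(\cdot+a_\pm(s))$ we get, for almost every $s<s_0$,
$$D_++D_-=s\,l',\qquad a_+'(s)D_++a_-'(s)D_-=l.$$
If $a_+'(s)=a_-'(s)$ for one such $s$, then $l$ is a multiple of $l'$. Since $l(\infty)=0$, this gives $\ell(z)=cz^{-\alpha}$ with $\alpha>0$, and we are done.

Otherwise both $g_\pm$ are nonzero, and for almost every $s<s_0$ both $D_\pm$ lie in $W=\mathrm{span}(l,l')$. The pair $(a_+(s),a_-(s))$ determines $s$, so one coordinate, say $a_+$, takes uncountably many values at these $s$. The closed set $\{a:u_+'(\cdot+a)\in W\}$ therefore contains a nonempty perfect set. Taking difference quotients within this perfect set shows that $u_+''(\cdot+a)$ and $u_+'''(\cdot+a)$ also lie in $W$.

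So $u_+'$ solves a linear differential equation of order at most two with constant coefficients. It is nonzero and of one sign, so the characteristic roots are real. Since a translate of $u_+'$ is a combination of $l$ and $l'$, the functions $u_+$, $l$ and then $u_-$ are exponential polynomials with real exponents. As $u_\pm(\infty)=0$, we obtain
$$S_\pm(z)\sim c_\pm z^{-\alpha_\pm}(\log z)^{m_\pm},\qquad z\to\infty,$$
with $c_\pm,\alpha_\pm>0$. Thus $S_\pm$ are regularly varying and their ratio has a limit in $[0,\infty]$. By inversion, $g(t\,\cdot)/\sqrt{h(t)}$ converges to a power as $t\to0$, and this power lies in $\G$.
\end{proof}

By \eqref{eqn:samelaw}, $\Lambda$ is the law in \eqref{eqn:limitlaw} for some $\alpha$ and $\theta$, and \eqref{eqn:twosided} forces $\alpha<2$. We record three consequences.
\begin{enumerate}
\item[(P1)] Lemma \ref{lem:righttail}, applied to the power just found, gives $\bL(x)\sim cx^{-\alpha}$. So the function $\ell$ in Lemma \ref{lem:FE} is always a multiple of $z^{-\alpha}$.
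\item[(P2)] Every power in $\G$ has this same $\alpha$, and has $g_+^2/h\in\{\theta,1-\theta\}$. Indeed $\psi(\lambda)=\log\E e^{-\lambda Y_+}$ is strictly convex, and $\Lambda$ determines $\psi(\theta)+\psi(1-\theta)$.
\item[(P3)] Let $g\in\G$. If all limit points of $g(t\,\cdot)/\sqrt{h(t)}$ as $t\to0$ are powers, then there is only one limit point. The same holds as $t\to\infty$, and for $Q$ as $t\to0$.
\end{enumerate}
To see (P3), note that monotone functions converge locally uniformly to a continuous limit. So $\chi=g_+^2/h$ satisfies $\sup_{1\le s\le2}|\chi(st)-\chi(t)|\to0$. Its cluster values therefore form an interval, and by (P2) there are at most two of them.

\subsection{Step 4: Small values of the slope}
It remains to exclude a profile that looks like a power at both ends but departs from one in between, with the two tails compensating each other.

\begin{Lemma}\label{lem:allpowers}
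Every member of $\G$ is a power.
\end{Lemma}

\begin{proof}
Put $\gamma=1/\alpha$. By (P1) and Lemma \ref{lem:criterion}, every balanced member of $\G$ is a power. Suppose $g\in\G$ is not a power, so that it is not balanced. By Lemma \ref{lem:criterion}, its rescaled limits at $0$ are powers, and its rescaled limits at $\infty$ are balanced and hence powers too. By (P3) they are multiples of $w^0_\pm t^{-\gamma}$ and of $w^\infty_\pm t^{-\gamma}$ respectively, for fixed vectors $w^0,w^\infty$.

Apply Lemma \ref{lem:FE} first to the limit at $0$ and $g$, and then to $g$ and the limit at $\infty$. For some $c_1,c_2>0$ and all $s,z>0$ we get
\begin{align}
(w_+^0g_+(s))^\alpha+(w_-^0g_-(s))^\alpha&=c_1\,s\,N_g(s)^\alpha,\label{eqn:E1}\\
S_+(z/w_+^\infty)+S_-(z/w_-^\infty)&=c_2\,z^{-\alpha}.\label{eqn:E2}
\end{align}
Here right continuity extends \eqref{eqn:E1} from regular $s$ to all $s$. We reach a contradiction in each of three cases.

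\subsubsection*{Case 1: $\theta\in\{0,1\}$.}
Say $w_-^\infty=0$. Then $g_+(t)=ct^{-\gamma}$ by \eqref{eqn:E2}, and $g_-(t)=o(t^{-\gamma})$ as $t\to\infty$. By (P2), one of $w^0_\pm$ is zero. If $w_+^0=0$, then \eqref{eqn:E1} gives $g_-(s)=cs^\gamma N_g(s)\ge cs^{-\gamma}$, which is impossible. If $w_-^0=0$, then \eqref{eqn:E1} shows that $N_g(s)$, and hence $\sum_ig_-^2(is)$, is a multiple of $s^{-2\gamma}$. Letting $s\to\infty$ shows that the second multiple is zero, so $g$ is a power.

\medskip
In the other two cases $0<\theta<1$. Then $S_\pm$ are regularly varying with index $-\alpha$ at both $0$ and $\infty$, and $S_+/S_-$ has positive finite limits there. By \eqref{eqn:E2}, so do the functions $z^\alpha S_\pm(z)$. After multiplying $w^0$ and $w^\infty$ by constants, we have
\begin{equation}\label{eqn:ends}
g_\pm(t)\sim w_\pm^0t^{-\gamma}\quad(t\to0),\qquad g_\pm(t)\sim w_\pm^\infty t^{-\gamma}\quad(t\to\infty),
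\end{equation}
with all four constants positive.

\subsubsection*{Case 2: $0<\theta<1$ and $1\le\alpha<2$.}
Let $g^*\in\G$ be the power $w^\infty_\pm t^{-\gamma}$ and fix $s>0$. We claim that $N_g(s)=N_{g^*}(s)$. If not, label the two profiles $f$ and $\tilde f$ so that $N_f(s)<N_{\tilde f}(s)$, and fix $r$ with $N_f(s)/N_{\tilde f}(s)<r<1$. Put
$$\Sigma(f,\Gamma)=\sum_\pm\sum_{i\ge1}f_\pm(is)f_\pm(s\Gamma_i^\pm).$$
By \eqref{eqn:samelaw}, both $\Sigma(f,\Gamma)/N_f(s)$ and $\Sigma(\tilde f,\Gamma)/N_{\tilde f}(s)$ have law $\Lambda$.

Let $\eta>0$. Since $\gamma\le1$, the partial sums of $f_\pm(is)$ and of $\tilde f_\pm(is)$ diverge, and by \eqref{eqn:ends} they are asymptotically equal. So there is $J$ such that
$$\sum_{i\le m}\tilde f_\pm(is)\le(1+\eta)\sum_{i\le m+J}f_\pm(is)\qquad\text{for all }m\ge1.$$
Summation by parts gives $\sum_i\tilde f_\pm(is)y_{i+J}\le(1+\eta)\sum_if_\pm(is)y_i$ for every sequence $y_i\downarrow0$.

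If $\Sigma(f,\Gamma)$ is small enough, then both $\Gamma_1^\pm$ are so large that $\tilde f_\pm(s\Gamma_i^\pm)\le(1+\eta)f_\pm(s\Gamma_i^\pm)$ for all $i$. In that event the shifted sequence $\Gamma^J=(\Gamma^\pm_{i+J})_{i\ge1}$ satisfies
$$\Sigma(\tilde f,\Gamma^J)\le(1+\eta)^2\,\Sigma(f,\Gamma).$$
The law of $\Gamma^J$ has density $(\Gamma_1^+\Gamma_1^-)^J/(J!)^2$ with respect to that of $\Gamma$, and this density has moments of all orders. If $\eta$ is small, H\"older's inequality now gives
$$\Lambda[0,x]\le C_\eta\,\Lambda[0,rx]^{1/(1+\eta)}\qquad\text{for all small }x.$$

Put $\varphi(x)=-\log\Lambda[0,x]$. This is finite for $x>0$, because $Y_\pm\to0$ when $\Gamma_1^\pm\to\infty$ with the later increments held fixed. Also $\varphi(x)\ge cx^{-\alpha}$, because $Y_+\ge c(\Gamma_1^+)^{-\gamma}$. The last display gives $\varphi(rx)\le(1+2\eta)\varphi(x)$ for small $x$. Choosing $1+2\eta<r^{-\alpha}$ and iterating contradicts the lower bound on $\varphi$. This proves the claim.

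Thus $\sum_ih(is)=cs^{-2\gamma}$ for all $s$. Since $h(t)\le Ct^{-2\gamma}$ and $2\gamma>1$, M\"obius inversion applies and shows that $h(s)$ is a multiple of $s^{-2\gamma}$. The nonincreasing functions $g_\pm^2$ have a continuous sum, so both are continuous. With $\chi=g_+^2/h$, equation \eqref{eqn:E1} now says that
$$(w_+^0)^\alpha\chi(s)^{\alpha/2}+(w_-^0)^\alpha(1-\chi(s))^{\alpha/2}$$
is constant. This expression is strictly concave in $\chi$, so the continuous function $\chi$ takes at most two values. Hence $g$ is balanced, a contradiction.

\subsubsection*{Case 3: $0<\theta<1$ and $0<\alpha<1$.}
Now let $g^*\in\G$ be the power $w^0_\pm t^{-\gamma}$. Since $\gamma>1$, \eqref{eqn:ends} and dominated convergence show that the weights $c_i^\pm(s)=s^{-\gamma}g_\pm(is)/N_g(s)$ converge in $\ell^1$, as $s\to0$, to the corresponding weights of $g^*$. Let $m_\pm$ be the sums of these limiting weights. Given $\eta>0$, there is $K$ such that for small $s$,
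$$(m_\pm-\eta)\,g_\pm(s\Gamma_K^\pm)\le\sum_ic_i^\pm(s)\,g_\pm(s\Gamma_i^\pm)\le(m_\pm+\eta)\,g_\pm(s\Gamma_1^\pm).$$
The variable $s\Gamma_K^\pm$ has density $s^{-K}t^{K-1}e^{-t/s}/(K-1)!$. Laplace's method and the independence of the two tails give, for $\lambda>0$,
\begin{equation}\label{eqn:laplace}
\lim_{s\to0}-s\log\E\exp\{-\lambda s^{-1-\gamma}\,b(g(s\,\cdot))\}=\sum_\pm\inf_{t>0}\{t+\lambda m_\pm g_\pm(t)\}=\sum_\pm T_\pm^\circ(\lambda),
\end{equation}
where
$$T_\pm(z)=S_\pm(z/m_\pm),\qquad T^\circ(\lambda)=\min_{z>0}\{T(z)+\lambda z\}.$$
The minimum is attained because $T_\pm$ is lower semicontinuous.

Write the functions $T_\pm$ of $g^*$ as $P_\pm(z)=p_\pm z^{-\alpha}/\alpha$. By \eqref{eqn:ends}, $T_\pm(z)\sim P_\pm(z)$ as $z\to\infty$. The left side of \eqref{eqn:laplace} depends only on $\Lambda$, so it is the same for $g$ and $g^*$. Together with \eqref{eqn:E2} this gives, for some $\omega>0$ and all $\lambda,z>0$,
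\begin{align}
T_+^\circ(\lambda)+T_-^\circ(\lambda)&=P_+^\circ(\lambda)+P_-^\circ(\lambda),\label{eqn:E4}\\
T_+(z)+T_-(\omega z)&=P_+(z)+P_-(\omega z).\label{eqn:E5}
\end{align}

These two equations force smoothness. The functions $T_\pm^\circ$ are concave and their sum is differentiable, so each is continuously differentiable. Hence the minimizer defining $T_\pm^\circ(\lambda)$ is unique and equals $(T_\pm^\circ)'(\lambda)$. It is continuous in $\lambda$, tends to $\infty$ as $\lambda\to0$ and tends to $0$ as $\lambda\to\infty$. So $T_\pm$ has a supporting line at every point and is convex. By \eqref{eqn:E5}, each $T_\pm$ is then differentiable. Consequently $f_\pm=-T_\pm'$ is a decreasing homeomorphism of $(0,\infty)$ with inverse $(T_\pm^\circ)'$.

Write $f_\pm(z)=p_\pm z^{-1-\alpha}v_\pm(z)$ and $\kappa=1/(1+\alpha)$. By the monotone density theorem, $v_\pm(z)\to1$ as $z\to\infty$. Let $\Phi(z)=f_+^{-1}(f_-(\omega z))$, an increasing homeomorphism of $(0,\infty)$. Differentiating \eqref{eqn:E5} at $z$, and \eqref{eqn:E4} at $\lambda=f_-(\omega z)$, gives
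\begin{equation}\label{eqn:orbit}
\begin{split}
p_+\bigl(v_+(z)-1\bigr)+p_-\omega^{-\alpha}\bigl(v_-(\omega z)-1\bigr)&=0,\\
p_+^\kappa\bigl(v_+(\Phi(z))^\kappa-1\bigr)+p_-^\kappa\bigl(v_-(\omega z)^\kappa-1\bigr)&=0.
\end{split}
\end{equation}
Put $\beta=\omega(p_+/p_-)^\kappa$. The definition of $\Phi$ says that $\Phi(z)=\beta z\,(v_+(\Phi(z))/v_-(\omega z))^\kappa$. Therefore, as $z\to\infty$,
$$\Phi(z)\sim\beta z,\qquad v_+(\Phi(z))-1=(\beta^\alpha+o(1))\,(v_+(z)-1).$$

Suppose $\beta\ne1$. Starting from a large $z$, iterate $\Phi$ if $\beta>1$ and $\Phi^{-1}$ if $\beta<1$. The orbit tends to infinity, and $|v_+-1|$ does not decrease along it. Hence $v_+(z)=1$ for all large $z$. By \eqref{eqn:orbit}, $v_+(z)=1$ if and only if $v_+(\Phi(z))=1$, and in that case $\Phi(z)=\beta z$. So the set $\{v_+=1\}$ is invariant under multiplication by $\beta$ and by $1/\beta$. Thus $v_+\equiv1$.

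Suppose $\beta=1$, and for given $z$ let $\lambda=p_+z^{-1-\alpha}$. Then $z$ and $\omega z$ are the minimizers for $P_+^\circ(\lambda)$ and $P_-^\circ(\lambda)$. By \eqref{eqn:E5} and \eqref{eqn:E4},
$$T_+(z)+\lambda z+T_-(\omega z)+\lambda\omega z=T_+^\circ(\lambda)+T_-^\circ(\lambda).$$
So $z$ is the minimizer for $T_+^\circ(\lambda)$. This means $f_+(z)=\lambda$, and again $v_+\equiv1$.

In both situations $T_+=P_+$, and then $T_-=P_-$ by \eqref{eqn:E5}. So $g=g^*$, a contradiction.
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:main}.}
The sufficiency in both parts is given by Propositions \ref{propn:normal} and \ref{propn:stable}.

Suppose $b_n\Rightarrow\Lambda$ and $F\notin D(2)$. By Lemma \ref{lem:allpowers}, every limit point of $Q(t\,\cdot)/\sqrt{H(t)}$ as $t\to0$ is a power. By (P3) there is only one, so \eqref{eqn:DAq} holds with $\alpha<2$. This proves (a).

If $b_n$ converges in probability, its limit is an almost sure limit of symmetric functions along a subsequence. It is therefore constant by the Hewitt--Savage law. The laws in \eqref{eqn:limitlaw} are nondegenerate, so (a) gives $F\in D(2)$. This proves (b). \qed

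\section{Correlation coefficient of the QQ plot}\label{sec:corr}

One might guess that $R_n\cinP1$ also characterizes $D(2)$. There is one exception, in which a single point dwarfs the rest of the plot and the line simply passes through it.

\begin{Proposition}\label{propn:corr}
We have $R_n\cinP1$ if and only if either $F\in D(2)$, or $P[|X_1|>x]$ is slowly varying and $P[X_1>x]/P[|X_1|>x]$ tends to $0$ or to $1$.
\end{Proposition}

\begin{proof}
By Proposition \ref{propn:normal} we may assume $F\notin D(2)$, so $\E X_1^2=\infty$. By \eqref{eqn:center2}, $R_n\cinP1$ is then equivalent to
\begin{equation}\label{eqn:unit}
\bigl\|\,\bX/\|\bX\|-\bq/\|\bq\|\,\bigr\|\cinP0.
\end{equation}
We use the theorem that $\max_{i\le n}X_i^2/\|\bX\|^2\cinP1$ if and only if $P[|X_1|>x]$ is slowly varying \citep{Darling,MR}.

Suppose $P[|X_1|>x]$ is slowly varying and, say, the right tail dominates. With probability tending to one the observation of largest modulus is positive, so $X_{n:n}/\|\bX\|\cinP1$. By inversion, $Q_+(2t)=o(Q_+(t))$ and $Q_-(t)\le Q_+(2t)$ for small $t$. Summing over dyadic blocks gives $N(t)\sim Q_+^2(t)$. So $q_n/\|\bq\|\to1$, and \eqref{eqn:unit} holds.

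Conversely, assume \eqref{eqn:unit}. Put
$$W_n^\pm=Q_\pm^2(t_n\Gamma^\pm_{1,n})/\|\bX\|^2,\qquad r_n^\pm=Q_\pm^2(t_n)/N(t_n),$$
so that $W_n^\pm-r_n^\pm\cinP0$. Suppose $r_n^+\to r\in(0,1)$ along a subsequence. Then
$$Q_+^2(t_n\Gamma^+_{1,n})\Big/\sum_{i<n}X_{i:n}^2\cinP r/(1-r).$$
Given the other uniform order statistics, $\Gamma^+_{1,n}$ is uniform on $(0,\Gamma^+_{2,n})$. Let $\Gamma'$ be a conditionally independent copy. The last display also holds for $\Gamma'$, so $Q_+(t_n\Gamma^+_{1,n})/Q_+(t_n\Gamma')\cinP1$. For each $K$, the probability of $[\Gamma^+_{1,n}\le1,\ \Gamma'\ge K]$ stays away from $0$. Hence $Q_+(Kt_n)\sim Q_+(t_n)$ and $r\le1/K$, which is false for large $K$. So the only possible cluster values of $r_n^+$, and likewise of $r_n^-$, are $0$ and $1$.

Now $|W^\pm_{n+1}-W^\pm_n|\le X_{n+1}^2/\sum_{i\le n+1}X_i^2$, and this bound has mean at most $1/(n+1)$. Thus $r^\pm_{n+1}-r_n^\pm\to0$, and both sequences converge. The limits are not both $0$, because $r_n^++r_n^-=\rho_n$ and $F\notin D(2)$.

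Say $W_n^+\cinP1$. Then $P[|X_1|>x]$ is slowly varying. Suppose $P[X_1<-x]\ge cP[|X_1|>x]$ for arbitrarily large $x$, and take $n=\lfloor1/P[|X_1|>x]\rfloor$. With probability at least $c/e-o(1)$, exactly one observation exceeds $x$ in modulus and it is negative. Then $W_n^+\le1/2$, a contradiction. So the right tail dominates.
\end{proof}

\begin{Remark}
The pair $(b_n,R_n)$ converges to $(1,1)$ almost surely if and only if $\E X_1^2<\infty$. If the variance is finite, the step functions $u\mapsto X_{\lceil nu\rceil:n}$ and $u\mapsto q_{\lceil nu\rceil}$ converge to $\Finv$ almost everywhere, together with their $L^2$ norms, and hence in $L^2(0,1)$. If it is infinite, $b_n/R_n\to1$ and \eqref{eqn:center2} would give $\sum_{i\le n}X_i^2/N(t_n)\to1$ almost surely. By \citet{CR}, no constants do this for iid summands with infinite mean.

We have not characterized almost sure convergence of $b_n$ alone, or convergence in distribution of $R_n$ alone.
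\end{Remark}

\section{Slope of the LS line as a check on regular variation}\label{sec:tail}

When $F$ is unknown, one plots only the upper order statistics, on a logarithmic scale. In this section we drop the centering at the median and assume $X_1>0$. Write $X_{(j)}=X_{n+1-j:n}$, and let $\hat\gamma_n$ be the LS slope through
$$\{(-\log(j/k),\log X_{(j)}),\ 1\le j\le k\}.$$
If $1-F\in RV_{-\alpha}$, $k\to\infty$ and $k/n\to0$, then $\hat\gamma_n\cinP1/\alpha$ \citep{KR,DR}. The converse is the analogue of the theorem of \citet{Mason} for the Hill estimator. It is much easier than Theorem \ref{thm:main}, because the weights are known.

\begin{Proposition}\label{propn:tail}
Let $k=k(n)$ be one nondecreasing sequence with $k\to\infty$ and $k/n\to0$, and let $0<\alpha<\infty$. Then $\hat\gamma_n\cinP1/\alpha$ if and only if $1-F\in RV_{-\alpha}$.
\end{Proposition}

\begin{proof}
Only necessity needs proof. Let $V(t)=\log\Finv(1-t)$, $\nu=-dV$ and $\nu_\tau(B)=\nu(\tau B)$. Let $M_n(u)=\#\{i:1-U_{i:n}\le uk/n\}$. Summation by parts gives, almost surely,
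$$\hat\gamma_n=\int w_k(M_n(u))\,\nu_{k/n}(du).$$
Here $w_k(j)=\sum_{i\le j}(x_i-\bar x)/\sum_{i\le k}(x_i-\bar x)^2\ge0$ for $j\le k$, with $x_i=-\log(i/k)$, and $w_k(j)=0$ for $j>k$.

Put $w(u)=-u\log u$ for $u\le1$ and $w(u)=0$ for $u>1$. Riemann sums show that $\sup_j|w_k(j)-w(j/k)|\to0$ and $w_k(j)\le C(j/k)^{1/2}$. Also $M_n(u)/k\to u$ locally uniformly in probability. Tightness of $\hat\gamma_n$ therefore bounds $\nu_{k/n}[1/8,1/2]$.

Since $k$ is nondecreasing, the first $n$ with $k/n\le\tau$ satisfies $k/n\sim\tau$ as $\tau\to0$. Hence $\nu[t,2t]\le C$ for small $t$. By Jensen's inequality $\E w_k(M_n(u))\le Cu^{1/2}$, so the part of the integral over $(0,\epsilon)$ has mean at most $C\epsilon^{1/2}$.

Let $\nu^*$ be a vague limit of $\nu_{\tau_j}$ on $(0,\infty)$, where $\tau_j\to0$. For $s>0$, use sample sizes with $k/n\sim s\tau_j$. The preceding estimates give $\int w(u/s)\,\nu^*(du)=1/\alpha$, that is,
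$$\int_0^su\log(s/u)\,\nu^*(du)=s/\alpha.$$
Differentiating in $\log s$ gives $\int_0^su\,\nu^*(du)=s/\alpha$, so $\nu^*(du)=du/(\alpha u)$. Therefore $V(\tau u)-V(\tau)\to-\alpha^{-1}\log u$ as $\tau\to0$, which is equivalent to $1-F\in RV_{-\alpha}$.
\end{proof}

\end{document}
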